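\documentclass[12pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\dL}{\textsf{dL}}
\newcommand{\dia}[1]{\langle #1\rangle}
\newcommand{\with}{\,\&\,}
\newcommand{\Dd}[1]{\langle\&\,#1\rangle}
\newcommand{\Db}[1]{[\&\,#1]}
\newcommand{\R}{\mathbb{R}}
\newcommand{\go}{\rightsquigarrow}
\newcommand{\unf}{\triangleright}
\DeclareMathOperator{\latch}{latch}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\rk}{rk}

\title{Propositional Axioms and Axiom Schemata\\for Differential Dynamic Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how far a finite list of \emph{axioms} can replace the \emph{axiom schemata} of differential dynamic logic (\dL).
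It considers the propositional fragment, in which predicates, discrete programs, and vector fields are uninterpreted, the dimension is arbitrary, and there are no quantifiers, assignments, or arithmetic.
Seven axioms for differential equations, added to propositional dynamic logic, give a decidable calculus that is complete for abstract semiflows.
It is also complete for actual differential equations, on formulas in which every loop mentions at most one vector field or starts with an uninterpreted program.
Without that restriction, the schemata that are sound for all polynomial hybrid systems are \emph{not recursively enumerable}, already for a single loop over two differential equations.
The reason is that such schemata can express that a closed curve in a simplicial complex is not contractible.
The axioms that are valid for all smooth interpretations form a strictly smaller set, and no finite number of them generates that set within the fragment by uniform substitution and the modal rules.
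\end{abstract}

\section{Introduction}

\emph{Differential dynamic logic} (\dL) \cite{P08} reasons about hybrid systems that are written as programs with differential equations.
Its early calculi consist of schemata, each of which stands for infinitely many concrete instances.
Platzer's uniform substitution calculus \cite{P15,P17} trades them for finitely many axioms, i.e.\ single formulas with uninterpreted symbols, and one rule that instantiates those symbols.
The list has grown since, for example by axioms for uniqueness and real induction \cite{PT20}.
The completeness theorems for \dL{} do not say whether it can ever contain all general laws.
They assume an undecidable oracle \cite{P08,P17}, or they concern classes of concrete properties, such as invariants \cite{PT20,PP26}, open properties of initial value problems \cite{PQ24}, and robust reachability \cite{AP26}.

This paper asks whether finitely many axioms can generate all laws of hybrid programs, and whether axioms express the same laws as schemata.
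For the full language, G\"odel's theorem answers the first question, because \dL{} defines the natural numbers \cite{P08}.
That obstacle is just as present for discrete programs, though, and there it disappears at the propositional level.
By the completeness and finite model property of propositional dynamic logic (PDL) \cite{FL79,KP81}, the sound propositional schemata for discrete programs, the valid propositional axioms, and the theorems of a finite calculus are one decidable set.
The subject of this paper is the corresponding fragment of \dL, which adds uninterpreted differential equations $x'=f(x)\with\psi$ to PDL.
It expresses differential weakening and differential cuts, but not differential invariants or ghosts, which need arithmetic.

The answer depends on how often a program can switch between differential equations.
Seven axioms for differential equations (Section~\ref{sec:axioms}) give a decidable calculus that is complete for abstract semiflows.
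Suppose that every loop of a formula mentions at most one vector field or starts with a program constant, as a control loop $(\mathit{ctrl};\mathit{plant})^*$ with an uninterpreted controller does.
Then the formula is derivable iff it is a valid axiom iff it is a sound schema (Section~\ref{sec:complete}).
This fails for the simplest loop outside that class, $(x'=f(x)\cup x'=g(x))^*$.
The schemata with this one loop that are sound for polynomial differential equations are not recursively enumerable, so no effective calculus, in any language, generates exactly them.
Some of them are invalid as axioms, where function symbols range over smooth functions.
The valid axioms, in turn, have no finite basis within the fragment: there are laws about $k+1$ vector fields that do not follow from all laws about $k$ (Section~\ref{sec:switching}).
These additional laws all come from the finite dimension of the state space.

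Propositional modal logics for hybrid systems were developed by Davoren and Nerode \cite{DN00}.
A differential equation with an evolution domain is a non-strict \emph{until} operator, and temporal logic over the reals is decidable \cite{BG85} and axiomatized \cite{R92}.
The completeness proof below adapts the sums and shuffles of that literature to loops, and schedules eventualities in the manner of deterministic PDL \cite{BHP82}.
Undecidability results for related logics rely on modalities that are required to commute \cite{RZ01} or on a topological modality \cite{KKWZ06}.
Neither is available here.
The new step is that propositional formulas can force an uninterpreted predicate to be open in an orbit, by rank arguments from geometric control theory \cite{S73,K74}.
The reduction from contractibility then follows an idea from wait-free distributed computing \cite{GK99,HR97}.
The laws for smooth vector fields are relatives of Buridan's principle \cite{L12} and of the impossibility of continuous arbiters \cite{B95}.

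\section{Propositional Differential Dynamic Logic}

\subsection{Syntax}

Predicate symbols are written $p,q,r,s,d$, program constants $a,b$, and vector field symbols $f,g$.

\begin{definition}[Formulas and programs]
The \emph{formulas} and \emph{programs} of propositional \dL{} are
\begin{align*}
\phi,\psi&::=p\mid\lnot\phi\mid\phi\land\psi\mid\dia\alpha\phi\\
\alpha,\beta&::=a\mid f\with\psi\mid{?\psi}\mid\alpha\cup\beta\mid\alpha;\beta\mid\alpha^*
\end{align*}
The programs $a$ and $f\with\psi$ are \emph{atomic}. Formulas of the form $\dia\alpha\phi$ are \emph{diamonds}.
\end{definition}

With $x$ the vector of all variables, $p$ abbreviates $p(x)$ and $f\with\psi$ abbreviates $x'=f(x)\with\psi$.
The program $f$ is $f\with\mathit{true}$, and $[\alpha]\phi$ is $\lnot\dia\alpha\lnot\phi$.
Tests and evolution domains may be arbitrary formulas, as in \cite{P17}.
No formula reads a differential symbol, so these are left out of the states.

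\subsection{Semantics}

\begin{definition}[Models]
A \emph{model} has a set $X$ of states, a subset of $X$ for each predicate symbol, a binary relation on $X$ for each program constant, and a \emph{semiflow} for each $f$.
A semiflow is a map $(x,\tau)\mapsto xf^\tau$ from $X\times[0,\infty)$ to $X$ with $xf^0=x$ and $xf^\sigma f^\tau=xf^{\sigma+\tau}$.
Program $f\with\psi$ leads from $x$ to those $xf^\tau$ for which $\psi$ holds at $xf^\sigma$ for all $\sigma\in[0,\tau]$.
All other operators are interpreted as in PDL.
\end{definition}

A smooth vector field $f$ on $\R^n$ has the same oriented trajectories as $f/(1+|f|^2)$.
The latter has a flow for all real times, and is analytic if $f$ is.
Vector fields are tacitly rescaled in this way when necessary, which makes the usual \dL{} semantics a special case.

\begin{definition}[Axioms and schemata]\label{def:readings}
A formula is
\begin{enumerate}
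\item \emph{flow-valid} if it is true in all states of all models;
\item a \emph{valid axiom} if, for all $n$, it is true in all states of all models on $\R^n$ whose semiflows come from smooth vector fields;
\item a \emph{sound schema} if, for all $n$, all its concrete instances over $x=(x_1,\dots,x_n)$ are valid.
\end{enumerate}
A concrete instance replaces each $f$ by $n$ polynomials in $x$ with rational coefficients, each $p$ by a \dL{} formula with free variables among $x$, and each $a$ by a hybrid program that reads and writes only $x$.
These replacements may use the full first-order language of \dL, but no uninterpreted symbols.
\end{definition}

The second notion is the validity of \cite{P15}, required for all vectorial generalizations of a formula.
Each notion implies the next.

\section{Propositional Axioms}\label{sec:axioms}

The calculus consists of finitely many axioms for classical propositional logic, the axioms in Figure~\ref{fig:axioms}, and three rules: modus ponens MP, generalization G (from $\phi$ infer $[\alpha]\phi$), and uniform substitution US.
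In this fragment, US replaces predicate symbols by formulas, program constants by programs, and vector field symbols by vector field symbols.
It never clashes, since predicates take all variables as arguments.
When $f$ is fixed, $\Dd q$ and $\Db q$ stand for $\dia{f\with q}$ and $[f\with q]$.

\begin{figure}[tbhp]
\[
\begin{array}{@{}ll@{\qquad}ll@{}}
\dia\cdot&\dia ap\leftrightarrow\lnot[a]\lnot p&
{[{}^*]}&[a^*]p\leftrightarrow p\land[a][a^*]p\\[2pt]
{[?]}&[?q]p\leftrightarrow(q\to p)&
\text{K}&[a](p\to q)\to([a]p\to[a]q)\\[2pt]
{[\cup]}&[a\cup b]p\leftrightarrow[a]p\land[b]p&
\text{I}&[a^*](p\to[a]p)\to(p\to[a^*]p)\\[2pt]
{[;]}&[a;b]p\leftrightarrow[a][b]p
\end{array}
\]
\[
\begin{array}{@{}ll@{}}
\text{DW}&\Db qq\\[2pt]
\text{DR}&\Db qr\to(\Dd qp\to\Dd rp)\\[2pt]
\text{DX}&(q\land p\to\Dd qp)\land(\Dd qp\to q)\\[2pt]
\text{DT}&\Dd q\Dd qp\to\Dd qp\\[2pt]
\text{DH}&\Dd qp\to\Dd{\Dd qp}p\\[2pt]
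\text{DL}&\Dd qp\land\Dd sr\to\Dd{q\land s}\big((p\land\Dd sr)\lor(r\land\Dd qp)\big)\\[2pt]
\text{DF}&\Db d\big(q\land\Dd dr\land\Dd d\lnot r\big)\land\dia f\lnot d\to\Dd{q\lor s}\lnot d\lor\Dd{q\lor\lnot s}\lnot d
\end{array}
\]
\caption{Program axioms and differential equation axioms}\label{fig:axioms}
\end{figure}

The program axioms and \emph{differential weakening} DW are those of \cite{P15}.
Forms of \emph{domain refinement} DR and of the zero-duration axiom DX appear in \cite{PT20,TP21}.
\emph{Transitivity} DT, the \emph{history} axiom DH, and \emph{linearity} DL are non-strict versions of axioms for until \cite{B82}.
The \emph{first exit} axiom DF is a propositional form of real induction.
It says that a trajectory that leaves $d$ without having a last state in $d$ has a first state outside $d$.

\begin{theorem}[Soundness]\label{thm:sound}
Every derivable formula is flow-valid.
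\end{theorem}
\begin{proof}
The rules and program axioms are sound as in PDL.
DW, DR, DX, DT, and DH follow directly from the semantics.
For DL, stop at the earlier of the two witnesses.
Assume the premise of DF.
If $d$ is false initially, duration $0$ proves a disjunct.
Otherwise, let $\tau<\infty$ be the supremum of the durations for which the trajectory stays in $d$.
If $d$ held at time $\tau$, so would $\Dd dr$ and $\Dd d\lnot r$.
One of these needs positive duration, contrary to the choice of $\tau$.
So $d$ fails at $\tau$, while $q$ holds on $[0,\tau)$, and $s$ or $\lnot s$ holds at $\tau$.
\end{proof}

By DW and DR, diamonds are monotone in their domain, and the \emph{differential cut} $\Db qr\land\Dd qp\to\Dd{q\land r}p$ derives.
Both facts are used freely. So are
\begin{gather}
\Dd qp\land\Dd sp\to\Dd{q\land s}p\label{eq:uniq}\\
\Dd q\lnot d\to\Db d\Dd q\lnot d\label{eq:persist}
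\end{gather}
Formula \eqref{eq:uniq} is DL with $p$ for $r$.
For \eqref{eq:persist}, DL turns $\Dd q\lnot d\land\Dd d\lnot\Dd q\lnot d$ into $\Dd{q\land d}\lnot d$, which contradicts DW.

\section{Completeness}\label{sec:complete}

The completeness proof passes from a consistent formula to a finite certificate, from there to a tree of trajectories, and finally to linear differential equations.

\subsection{Certificates}

Fix a formula $\phi$. The \emph{unfoldings} of diamonds are
\begin{align*}
\dia{?\chi}\psi&\unf\psi&
\dia{\alpha\cup\beta}\psi&\unf\dia\alpha\psi,\ \dia\beta\psi\\
\dia{\alpha;\beta}\psi&\unf\dia\alpha\dia\beta\psi&
\dia{\alpha^*}\psi&\unf\psi,\ \dia\alpha\dia{\alpha^*}\psi
\end{align*}
Let $\Sigma$ be the closure of $\{\phi\}$ under unfoldings and subformulas, including tests and domains.
It is finite \cite{FL79}.
An \emph{$f$-formula} is a formula $\delta=\dia{f\with q}\psi$ in $\Sigma$, and $q_\delta$ denotes its domain $q$.
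A formula is \emph{$f$-idle} if it is not a diamond, or is a diamond of an atomic program but not an $f$-formula.

A \emph{type} is a set $t\subseteq\Sigma$ that respects $\lnot$ and $\land$ and satisfies the following for formulas of $\Sigma$.
It contains $\dia{?\chi}\psi$ iff it contains $\chi$ and $\psi$.
It contains a diamond of a choice, composition, or loop iff it contains one of its unfoldings.
For $\delta=\dia{f\with q}\psi$, if $q,\psi\in t$ then $\delta\in t$, and if $\delta\in t$ then $q\in t$.
A \emph{pair over} a set $A$ of types is a pair $(t,\chi)$ with $\chi\in t\in A$.

For each $f$, the next definition describes when a trajectory can get from type $s$ to type $t$ through types in $A$.
Its three rules correspond to a limit from the left, a limit from the right, and a dense shuffle.

\begin{definition}[Type reachability]\label{def:reach}
Fix $f$. Given relations $\go_A$ on all sets $A$ of types, a \emph{path in $A$} is a finite sequence of pairs over $A$ with two kinds of steps:
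\begin{itemize}
\item unfoldings from $(t,\chi)$ to $(t,\chi')$, where $\chi\unf\chi'$;
\item flow steps from $(s,\dia{f\with q}\psi)$ to $(t,\psi)$, where $s\go_Bt$ for some $B\subseteq A$ with $q\in\bigcap B$.
\end{itemize}
A nonempty set $E$ is \emph{connected} if $s\go_Et$ for all $s,t\in E$.
It \emph{drains into} $A$ if, from every pair over $E$, a path in $E$ leads to an $f$-idle formula or to an $f$-formula in $\bigcap A$.
From now on, $\go_A$ are the least reflexive and transitive relations that are monotone in $A$ and closed under these rules, where $\delta$ ranges over $f$-formulas:
\begin{enumerate}
\item[(L1)] If $E$ is connected and drains into $E\cup\{u\}$, and every $\delta\in u$ with $q_\delta\in\bigcap E$ is in $\bigcap E$, then $s\go_{E\cup\{u\}}u$ for all $s\in E$.
\item[(L2)] If $B$ is connected, $\{u\}$ drains into $B$, and every $\delta\in\bigcap B$ with $q_\delta\in u$ is in $u$, then $u\go_{B\cup\{u\}}t$ for all $t\in B$.
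\item[(L3)] If every $\delta$ with $q_\delta\in\bigcap A$ is in all or in none of the types of $A$, and every $s\in A$ has $s\go_Au$ for some $u$ such that $\{u\}$ drains into $A$, then $s\go_At$ for all $s,t\in A$.
\end{enumerate}
\end{definition}

All premises are monotone in the relations, so the least family exists and is computable.
For a program constant $a$, write $s\to_at$ if $\psi\in t$ implies $\dia a\psi\in s$ for all $\dia a\psi\in\Sigma$.
A \emph{mixed path} may use unfoldings, flow steps of all vector field symbols, and jumps from $(s,\dia a\psi)$ to $(t,\psi)$ with $s\to_at$.

\begin{definition}[Certificate]
A set $T$ of types is a \emph{certificate} for $\phi$ if $\phi\in\bigcup T$ and
\begin{enumerate}
\item[(C1)] for each $f$ in $\phi$ and $s\in T$, there are a connected $E\subseteq T$ and $t\in E$ with $s\go_Tt$ such that, from every pair over $E$, a path in $E$ leads to an $f$-idle formula;
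\item[(C2)] from every pair over $T$, a mixed path in $T$ leads to a formula that is not a diamond.
\end{enumerate}
\end{definition}

\subsection{Certificates from Consistency}

In this subsection, $T$ is the set of types $\Gamma\cap\Sigma$ of maximal consistent sets $\Gamma$, and $\Gamma,\Delta$ range over such sets.
Inside formulas, a type stands for the conjunction of its members and the negations of the other formulas of $\Sigma$.
A set of types stands for the disjunction of its members.
Then $\vdash T$, and every $\chi\in\Sigma$ is provably equivalent to the set of types in $T$ that contain it.

The first lemma isolates the use of the induction axiom.

\begin{lemma}[Fulfillment lemma]\label{lem:fulfil}
Let $\theta$ be a formula.
Let some pairs over $T$ be called \emph{good}, including all pairs whose formula is not a diamond and all pairs that unfold to a good pair.
Put
\[\chi^\circ\equiv\chi\land\big(\theta\to\textstyle\bigvee\{t:(t,\chi)\text{ is good}\}\big)\]
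If $\vdash\dia\alpha\psi^\circ\to(\dia\alpha\psi)^\circ$ for all $\dia\alpha\psi\in\Sigma$ with atomic $\alpha$, then every pair whose type is consistent with $\theta$ is good.
\end{lemma}
\begin{proof}
The hypothesis extends to all $\alpha$ by induction on $\alpha$.
If $\chi\unf\chi'$, then $\vdash\chi\land(\chi')^\circ\to\chi^\circ$, which settles tests and choices.
For compositions, use it after
$\dia\alpha\dia\beta\psi^\circ\to\dia\alpha(\dia\beta\psi)^\circ$ and $\dia\alpha(\dia\beta\psi)^\circ\to(\dia\alpha\dia\beta\psi)^\circ$.
For $\chi=\dia{\alpha^*}\psi$, it gives $\vdash\psi^\circ\to\chi^\circ$ and, with the induction hypothesis, $\vdash\dia\alpha\chi^\circ\to\chi^\circ$.
So $\vdash\dia{\alpha^*}\psi^\circ\to\chi^\circ$ by G and I.
Now $\vdash\chi\to\chi^\circ$ follows for all $\chi\in\Sigma$ by induction on the number of leading diamonds.
\end{proof}

The central step is that the three rules account for every evolution that the axioms permit.

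\begin{lemma}[Reachability lemma]\label{lem:reach}
Let $A\subseteq T$ and $s,t\in T$. If $s\land\Dd At$ is consistent, then $s\go_At$.
\end{lemma}
\begin{proof}
DX and DW give $s,t\in A$. The proof is by induction on $|A|$.
Call $D\subseteq A$ \emph{closed} if it is closed under $\go_A$, and \emph{leaky} if $D\land\Dd A\lnot D$ is consistent.
Leaky sets are nonempty proper subsets of $A$.
It suffices to show that no closed set is leaky.
For closed $D$ and $B\subseteq T$,
\begin{equation}\label{eq:star}
D\land\Dd A\lnot D\land\Dd B\lnot D\text{ is consistent only if }A\subseteq B
\end{equation}
Indeed, \eqref{eq:uniq} gives $\Dd{A\cap B}\lnot D$.
If $A\cap B\ne A$, the induction hypothesis then shows that $D$ is not closed.

Suppose $D$ is closed and leaky.
Among the $\Gamma$ that contain $D\land\Dd A\lnot D$, choose one for which $E=\{t\in T:\Dd Dt\in\Gamma\}$ is minimal.
Then $\emptyset\neq E\subseteq D$, and $\Gamma$ contains
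\[\theta\equiv D\land\Db DE\land\Dd A\lnot D\]
DW, DT, and \eqref{eq:persist} give $\vdash\theta\to\Db D\theta$.
Thus, with DX, the types consistent with $\theta$ are exactly those in $E$.
By minimality, $\vdash\theta\to\Dd Dt$ for all $t\in E$, so $\vdash\theta\to\Dd Et$ by DR.
By induction hypothesis, $E$ is connected.

\emph{Step 1: $E$ drains into $A$.}
Call a pair good if its type is outside $E$, or if a path in $E$ leads from it to an $f$-idle formula or an $f$-formula in $\bigcap A$.
The hypothesis of Lemma~\ref{lem:fulfil} needs to be checked only for $f$-formulas $\delta=\Dd q\psi$.
Let $\Delta$ contain $\theta\land\Dd q\psi^\circ$ and have type $s$.
By DH and monotonicity, $\Dd\delta\psi^\circ\in\Delta$.
If $\Dd\delta\lnot D\in\Delta$, then $\delta\in\bigcap A$ by \eqref{eq:star}, so $(s,\delta)$ is good.
Otherwise, a cut gives $\Dd{\delta\land D}\psi^\circ\in\Delta$.
Since $\vdash\delta\to q$ and $\Db D(E\land\theta)\in\Delta$, it follows that $\Dd B(\theta\land\psi^\circ)\in\Delta$ for $B=\{t\in E:q\in t\}$.
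So $\Dd Bt\in\Delta$ for a good pair $(t,\psi)$.
By induction hypothesis $s\go_Bt$, and $(s,\delta)$ is good again.

\emph{Step 2: $E$ is a singleton.}
Suppose not, and pick $u\in A\setminus D$.
Instantiate DF with $D$ for $d$, $E$ for $q$, a member of $E$ for $r$, and $u$ for $s$.
Its premise is in $\Gamma$.
By \eqref{eq:star}, its second disjunct is not in $\Gamma$, and its first implies $A=E\cup\{u\}$.
Hence $\vdash\theta\to\Dd Au$.
If $\delta\in u$ and $q_\delta\in\bigcap E$, then $\vdash A\to q_\delta$, so $\theta$ implies $\Dd{q_\delta}\delta$ and, by DT, $\delta$.
Thus $\delta\in\bigcap E$.
Now (L1) gives $u\in D$, a contradiction.
Write $E=\{e\}$. Then $e$ is the type of $\Gamma$.

\emph{Step 3: Every nonempty proper subset of $A$ is leaky.}
Let $B=A\setminus\{e\}$ and $t\in B$.
Then $\Dd At\in\Gamma$, since otherwise a cut would give $\Dd{A\setminus\{t\}}\lnot D\in\Gamma$, contrary to \eqref{eq:star}.
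Suppose $s\land\Dd At$ were inconsistent for some $s\in A$.
Then DH and DX give $\Dd{A\setminus\{s\}}t\in\Gamma$.
But $\Db{A\setminus\{s\}}D\in\Gamma$ by \eqref{eq:star}, so $\Dd Dt\in\Gamma$ by DR, contrary to $t\ne e$.
Hence $s\land\Dd At$ is consistent for all $s\in A$ and $t\in B$.
This proves Step 3 for all sets other than $B$.

If $B$ is not leaky, then $\vdash B\to\Db AB$.
So $s\land\Dd Bt$ is consistent for all $s,t\in B$, and $B$ is connected by induction hypothesis.
By Step 1, $\{e\}$ drains into $B$.
If $\delta\in\bigcap B$ and $q_\delta\in e$, then $\Dd A\lnot D\in\Gamma$ gives $\Dd{q_\delta}\delta\in\Gamma$, so $\delta\in e$.
Now (L2) gives $D=A$, a contradiction.

\emph{Step 4: $A$ is connected.}
For $s\in A$, the closed set $\{t:s\go_At\}$ is $A$ or, by Step 3, leaky.
In both cases, it contains some $u$ such that $\{u\}$ drains into $A$.
In the first case take $e$, and in the second apply Steps 1 and 2 to that set.
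If $q_\delta\in\bigcap A$, then $\{t\in A:\delta\notin t\}$ is not leaky by DT, so it is $\emptyset$ or $A$ by Step 3.
Thus (L3) applies.

But if $A$ is connected, the nonempty closed set $D$ equals $A$ and is not leaky.
\end{proof}

\begin{lemma}[Certificate lemma]\label{lem:cert}
If $\phi$ is consistent, then $T$ is a certificate for $\phi$.
\end{lemma}
\begin{proof}
For (C2), apply Lemma~\ref{lem:fulfil} with $\theta\equiv\mathit{true}$, where a pair is good if it has the required mixed path.
The hypothesis holds for differential equations by Lemma~\ref{lem:reach}.
It holds for program constants, because consistency of $s\land\dia at$ implies $s\to_at$.

For (C1), call $\Delta$ a successor of $\Gamma$ if $[f]\psi\in\Gamma$ implies $\psi\in\Delta$ for all $\psi$.
This relation is reflexive and transitive by DX and DT.
Among the successors of some set of type $s$, choose $\Gamma$ with minimal $E=\{t\in T:\dia ft\in\Gamma\}$.
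Every $t\in E$ is the type of a successor of $\Gamma$.
By minimality, all these successors contain $[f]E$ and $\dia ft'$ for all $t'\in E$.
By DR and Lemma~\ref{lem:reach}, $E$ is connected and $s\go_T\Gamma\cap\Sigma\in E$.
Apply Lemma~\ref{lem:fulfil} with $\theta\equiv[f]E$, where a pair is good if its type is outside $E$ or a path in $E$ leads from it to an $f$-idle formula.
The hypothesis holds by Lemma~\ref{lem:reach}, since $\theta\land\Dd q\psi^\circ$ implies $\Dd{q\land E}(\theta\land\psi^\circ)$.
\end{proof}

\subsection{Models from Certificates}

Now let $T$ be any certificate for $\phi$.
Fix $f$ and a map $\lambda$ from a real interval to $T$.
A \emph{thread} is a finite sequence of pairs $(\tau,\chi)$ with $\chi\in\lambda(\tau)$.
Each step is an unfolding at a fixed time, or leads from $(\tau,\delta)$ with $\delta=\dia{f\with q}\psi$ to $(\tau',\psi)$ or $(\tau',\delta)$, where $\tau\le\tau'$ and $q$ is in all types on $[\tau,\tau']$.
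In the last case, the thread \emph{waits}.
The map $\lambda$ is \emph{coherent} if, for all $f$-formulas $\delta$, $\delta\in\lambda(\tau')$ implies $\delta\in\lambda(\tau)$ whenever $\tau\le\tau'$ and $q_\delta$ is in all types on $[\tau,\tau']$.

\begin{definition}[Segments and runs]
A \emph{segment} is a coherent map on a compact interval in which, from every pair, some thread reaches an $f$-idle formula or the right endpoint.
A \emph{run} is a coherent map on $[0,\infty)$ in which, from every pair, some thread reaches an $f$-idle formula.
\end{definition}

\begin{lemma}[Segment lemma]\label{lem:segment}
If $A\subseteq T$ and $s\go_At$, then there is a segment $[0,1]\to A$ from $s$ to $t$.
Every segment that starts at time $0$ extends to a run.
\end{lemma}
\begin{proof}
By (C2), every pair over $T$ unfolds to an $f$-idle formula or to an $f$-formula, which can wait while the type stays the same.
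So constant maps are segments.
Segments can be rescaled, and concatenated if they agree at the junction.
A path whose flow steps have segments is, thus, traced by a thread in their concatenation.

Suppose $E$ is connected, and paths in $E$ lead from all pairs over $E$ into a set $Z$ that includes the $f$-idle formulas.
Suppose also that segments exist for the instances of $\go$ involved.
For $s\in E$, build a \emph{round} as follows, starting with the constant segment $s$.
For each $\chi\in s$ in turn, follow a thread from $(0,\chi)$ through the segment built so far.
Unless it reaches an $f$-idle formula, append segments that trace a path into $Z$ from its final pair.
Then append segments that visit all of $E$ and return to $s$.
When the round is repeated indefinitely, a thread leads from every pair into $Z$ by the end of the following round.

The first claim now follows by induction on the generation of $\go$.
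\begin{itemize}
\item[(L1)] Repeat a round on the intervals $[1-\frac1n,1-\frac1{n+1}]$ for $n\geq1$, and put $\lambda(1)=u$.
Threads reach an $f$-idle formula or an $f$-formula in $\bigcap(E\cup\{u\})$, which waits until time $1$.
Coherence needs checking only for $\tau<\tau'=1$.
All of $E$ occurs on $[\tau,1)$, so this is the last premise of (L1).

\item[(L2)] On each interval $[\frac1{n+1},\frac1n]$, place a segment in $B$ from $t$ to $t$ that visits all of $B$, and put $\lambda(0)=u$.
Paths in $\{u\}$ are threads at time $0$.
They reach an $f$-idle formula or an $f$-formula in $\bigcap B$, which waits until time $1$.
Coherence needs checking only for $0=\tau<\tau'$.
There, $\delta$ is in all types on $(0,\tau']$, hence in $\bigcap B$, hence in $u$.

\item[(L3)] Let $U$ be the set of $u\in A$ such that $\{u\}$ drains into $A$.
Each $s\in A$ has a segment $\lambda_s$ in $A$ from $s$ to a member of $U$.
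So it suffices to connect each $u\in U$ to each $t\in A$.
Let $s_1,s_2,\dots$ cycle through $A$.
Place $\lambda_{s_n}$ on the closure of each gap of generation $n$ of the middle-third Cantor set.
Label $1$ by $t$ and all remaining points by $u$.
Let $C$ be the Cantor set without $1$ and without the left endpoints of gaps.
Each point of $C$ has a label in $U$, and all of $A$ occurs arbitrarily close to its right.
If $\tau<\tau'$ are not in the closure of one gap, then $[\tau,\tau')$ meets $C$, so coherence follows from the first premise of (L3).
From a time $\tau<1$, a thread reaches an $f$-idle formula or a point of $C$.
There, it continues to an $f$-idle formula or to an $f$-formula in $\bigcap A$, which waits until time $1$.
\end{itemize}
To extend a segment to a run, append a segment into the set $E$ from (C1), and repeat a round on consecutive unit intervals.
\end{proof}

All these constructions can use rational endpoints.
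The threads just described then stay at rational times if they start at one.

A state has only one trajectory for each $f$, which must serve all of its $f$-formulas.
Priorities ensure that none of them is postponed forever.

\begin{lemma}[Tree lemma]\label{lem:tree}
If $\phi$ has a certificate, then $\phi$ is true in some state of some model.
\end{lemma}
\begin{proof}
The \emph{distance} of a pair over $T$ is the least length of a mixed path as in (C2).
A \emph{label} is a type in $T$ with a linear order on its members.
For each label $\ell$ and each $f$ in $\phi$, choose a run $\lambda_{\ell,f}$ that is constantly the type of $\ell$ on $[0,1]$.
For each $f$-formula $\delta$ of $\ell$, choose a thread from $(0,\delta)$ that ends in an $f$-idle formula at a positive rational time.
Arrange that the thread of the first $f$-formula of $\ell$, if there is one, ends in a pair of smaller distance.
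This is possible by Lemma~\ref{lem:segment}: let the run trace, from time $1$ on, a shortest mixed path up to its first $f$-idle formula.
Make each $\lambda_{\ell,f}(\tau)$ with $\tau>0$ a label.
Its order begins with the formulas in which chosen threads end at time $\tau$, ordered by their earliest origins in $\ell$, and continues in a fixed order.

The states of the \emph{tree model} are the expressions $\ell f_1^{\tau_1}\cdots f_m^{\tau_m}$, where $\ell$ is a label, $\tau_i>0$, and the $f_i$ occur in $\phi$ with $f_i\ne f_{i+1}$.
Their \emph{depth} is $m$, and states of depth $0$ are \emph{roots}.
Semiflows append a factor and merge it with the previous one if the symbols agree.
Root $\ell$ has label $\ell$.
If $x$ has label $\ell$ and does not end in $f$, then $xf^\tau$ has label $\lambda_{\ell,f}(\tau)$ for $\tau>0$.
A predicate symbol holds where it is in the type.
Program constant $a$ leads from states of type $s$ to all roots of types $t$ with $s\to_at$.

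For $\chi$ in the type of $x$, call $(x,\chi)$ \emph{fulfilled} if finitely many thread steps and jumps in this model lead from it to a formula that is not a diamond.
Call it \emph{fresh} if $\chi$ is an $f$-formula and $x$ does not end in $f$.
Call it \emph{urgent} if $\chi$ is not a diamond, or is of the form $\dia a\psi$, or if the pair is fresh and $\chi$ is the first $f$-formula at $x$.

Urgent pairs are fulfilled, by induction on distance.
For a fresh one, the chosen thread ends in an urgent pair of smaller distance.
For $\dia a\psi$, follow a shortest mixed path through its jump and the subsequent unfoldings to a pair $(t,\chi')$, and jump to a root of type $t$ in which $\chi'$ is first.

Fresh pairs $(x,\delta)$ are fulfilled, by lexicographic induction on the position $j$ of $\delta$ among the $f$-formulas at $x$ and the distance of the first $f$-formula at $x$.
The case $j=1$ is urgent.
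For $j>1$, the chosen thread ends in an urgent pair, or in a fresh pair $(y,\delta')$ with a $g$-formula $\delta'$.
Only ends of the $j-1$ earlier threads can precede $\delta'$ at $y$, so its position is at most $j$.
If it is $j$, then the first $g$-formula at $y$ is the end of the first thread and has smaller distance.

Every other pair unfolds to an urgent pair, a fresh pair, or an $f$-formula at a state that ends in $f$.
In the last case, a thread of the run through that state leads to an urgent or fresh pair.
So all pairs are fulfilled.

Finally, $\chi\in\Sigma$ holds at $x$ iff it is in the type of $x$, by induction on the length of $\chi$.
For $\chi=\dia\alpha\psi$, the hypothesis covers $\psi$ and all tests and domains in $\alpha$.
If $\chi$ is in the type of $x$, a fulfilling sequence must reach $\psi$.
Until it first does, its steps spell out an execution of $\alpha$, so $\chi$ holds at $x$.
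Conversely, if a subprogram $\beta$ of $\alpha$ leads from $x$ to a state whose type contains $\psi'$, and $\dia\beta\psi'\in\Sigma$, then $\dia\beta\psi'$ is in the type of $x$.
This follows by induction on $\beta$ from coherence and the definitions of types and $\to_a$.
So $\phi$ holds at a root.
\end{proof}

\begin{theorem}[Completeness for semiflows]\label{thm:flow}
A formula is derivable iff it is flow-valid. Derivability is decidable.
\end{theorem}
\begin{proof}
By Lemmas~\ref{lem:cert} and \ref{lem:tree} and Theorem~\ref{thm:sound}, a formula is consistent iff it has a certificate iff it is satisfiable.
There are finitely many candidates for a certificate, and (C1) and (C2) are decidable.
\end{proof}

\subsection{Completeness for Differential Equations}

Any bounded part of the tree model fits into a finite-dimensional space.
That is enough for formulas that can only see a bounded part.

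\begin{definition}[Bounded switching]
A formula has \emph{bounded switching} if each of its loops mentions at most one vector field symbol or has the form $(a;\beta)^*$ with a program constant $a$.
\end{definition}

\begin{theorem}[Completeness for bounded switching]\label{thm:bounded}
A formula with bounded switching is derivable iff it is a valid axiom iff it is a sound schema.
If it is not derivable, it has an invalid concrete instance with linear differential equations.
\end{theorem}
\begin{proof}
Only the last claim needs proof.
Let $\phi$ be underivable and of length $M$.
It is false at a root of the tree model for $\lnot\phi$.

The embedding is a version of Magnus' \cite{M35}.
Let $\mathcal A$ be the real algebra with noncommuting generators $X_f$ for the symbols $f$ in $\phi$, modulo all $X_f^2$ and all monomials of degree greater than $2M$.
On the finite-dimensional space $\mathcal A\times\R$, interpret $f$ by the linear system $z'=zX_f,\ c'=0$, whose flow multiplies $z$ by $1+\tau X_f$.
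Number the labels, and map each state $\ell f_1^{\tau_1}\cdots f_m^{\tau_m}$ with $m\le M$ to
\[\big((1+\tau_1X_{f_1})\cdots(1+\tau_mX_{f_m}),\ \ell\big)\]
This map is injective.
Otherwise, cancelling two distinct expressions with equal image gives a product $\prod_{i=1}^k(1+\sigma_iX_{g_i})=1$ with $1\le k\le2M$, $\sigma_i\neq0$, and $g_i\ne g_{i+1}$.
But the coefficient of $X_{g_1}\cdots X_{g_k}$ in this product is $\sigma_1\cdots\sigma_k\ne0$.

Transport predicates and program constants to the image. They are definable in \dL.
Each of the finitely many runs is built from constants by finitely many concatenations, periodic repetitions, and Cantor constructions with rational data, and has exceptional orders at finitely many rational times.
So the runs are first-order definable in $(\R,+,\cdot,\mathbb N)$, and $y\in\mathbb N$ is the \dL{} formula $\dia{k:=0;(k:=k+1)^*}k=y$.
Quantifying over at most $M$ durations defines the image of the states of each type.
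A program constant becomes a finite choice of programs that test for a type and assign the coordinates of a root.

Identify states with their images.
Let $e$ be a subexpression of $\phi$ of length $|e|$, and let $x$ have depth $m\le M-|e|$.
If $e$ is a formula, it has the same truth value at $x$ in both models.
If $e$ is a program, it has the same successors from $x$ in both, all of depth at most $m+|e|$.
The proof is by induction on $e$.
A differential equation increases depth by at most $1$ and program constants lead to roots, so only loops need attention.
If $\alpha$ mentions at most one vector field symbol, its iterates reach only depths up to $m+1$, where the induction hypothesis for $\alpha$ applies.
For $(a;\beta)^*$, each iteration first moves to a root, where the induction hypothesis for $\beta$ applies, and ends at depth at most $|\beta|$.
Thus $\phi$ is false at the image of a root.
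\end{proof}

\section{Differential Equations under Unbounded Switching}\label{sec:switching}

The entire tree does not fit into a finite-dimensional space, because sufficiently long switching sequences have more parameters than the space has dimensions.
This section shows that propositional formulas can detect this.

\subsection{Latches and Ranks}

For a finite set $F$ of vector field symbols, let $\Pi\equiv(\bigcup_{f\in F}f)^*$.
A state is \emph{reachable} from $x$ if $\Pi$ leads to it from $x$. Put
\[
\latch(p,r)\equiv\bigwedge_{f\in F}\Big((p\to[f]p)\land\big(\dia{f\with\lnot p\lor r}p\lor\dia{f\with\lnot p\lor\lnot r}p\to p\big)\Big)
\]
Suppose $[\Pi]\latch(p,r)$ holds at a state.
On the states reachable from it, $p$ is forward invariant, and \emph{no trajectory that starts outside $p$ has a first time in $p$}.
Indeed, $r$ or $\lnot r$ would hold at that time.

Conversely, let $\rho$ be a function that is continuous along trajectories, and let $p$ be a forward invariant set of the form $\rho>0$.
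Then $\latch(p,r)$ holds if $r$ is
\[\osc(\rho)\equiv\rho>0\land\lfloor1/\rho\rfloor\text{ is even}\]
because every arc that enters $p$ meets both $p\land r$ and $p\land\lnot r$.
For $\rho$ definable in real arithmetic, $\osc(\rho)$ is a \dL{} formula, with a loop that counts the even numbers.

Now let the fields be smooth.
For a word $w=(f_1,\dots,f_m)$ over $F$, the \emph{word map} at $x$ sends $\tau\in\R^m$ to $xw(\tau)=xf_1^{\tau_1}\cdots f_m^{\tau_m}$.
Let $\rk(x)$ be the largest rank of the differential of a word map at $x$ at nonnegative durations.
It does not increase along trajectories.
By lower semicontinuity of matrix rank, it is attained at positive durations.

The \emph{orbit} $N$ of a state is the union of the images of its word maps, with durations of either sign.
By the orbit theorem \cite{S73}, $N$ is a connected immersed submanifold, the flows restrict to smooth flows on $N$, and word maps are smooth maps into $N$.
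Topological notions for $N$ refer to its manifold topology.
The next lemma refines the classical accessibility argument \cite{K74} by keeping the trajectory inside an arbitrary set.

\begin{lemma}[Interior lemma]\label{lem:interior}
Let the fields be analytic, $N$ an orbit, and $P\subseteq N$.
\begin{enumerate}
\item $\rk(x)=\dim N$ for all $x\in N$.
\item Suppose $yf^\tau\in P$ for all $y\in P$, $f\in F$, and all sufficiently small $\tau>0$, depending on $y$.
Then, for each $x\in P$, some point of $P$ is interior to the set reachable from $x$.
\item Suppose the same for $yf^{-\tau}$.
Then each $x\in P$ is interior to the set reachable from some point of $P$.
\end{enumerate}
\end{lemma}
\begin{proof}
The case $\dim N=0$ is trivial.
Countably many word maps at $x$ cover $N$, so by Sard's theorem one of them, for a word $w$, has rank $\dim N$ somewhere.
A corresponding minor of its Jacobian is a nonzero analytic function on $\R^m$.
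Fix $\tau_1,\tau_2,\dots$ successively so that the minor remains a nonzero function of the remaining durations.
By analyticity, each step excludes only a discrete set of values.
So all $\tau_i$ can be chosen positive, which proves~1.

For 2, also choose each $\tau_i$ small enough to stay in $P$.
The word map is a submersion at $\tau$, so $xw(\tau)\in P$ is as required.
For 3, choose positive $\tau$ in the same way such that $y=xw(-\tau)\in P$ and the rank at $-\tau$ is $\dim N$.
Let $G_\sigma$ be the diffeomorphism $z\mapsto zw(-\sigma)$ of $N$.
Differentiating $G_\sigma^{-1}(G_\sigma(x))=x$ shows that $\sigma\mapsto G_\sigma^{-1}(y)$ has rank $\dim N$ at $\tau$ as well.
Its value at $\tau$ is $x$, and its values near $\tau$ are reachable from $y$.
\end{proof}

\subsection{Sound Schemata}

Part 3 of Lemma~\ref{lem:interior} forces latches to be open.
Finitely many latches then form an open cover, whose nerve a formula can prescribe.

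\begin{theorem}[Nonaxiomatizability of schemata]\label{thm:nonre}
The set of sound schemata is not recursively enumerable.
This holds already for formulas $[(f\cup g)^*]\Phi\to\lnot s$ in which $\Phi$ has no loops, no program constants, and no vector field symbols other than $f,g$.
\end{theorem}
\begin{proof}
Let $K$ be a finite simplicial complex and $\gamma$ a simple closed edge path in $K$.
The pairs for which $\gamma$ is not contractible are not recursively enumerable.
To see this, fix a finitely presented group with unsolvable word problem, which exists by the Novikov--Boone theorem \cite[Ch.~12]{R95}.
Its trivial words are recursively enumerable, so its nontrivial words are not.
Attach one boundary circle of an annulus to the presentation complex along a given word, and triangulate.
The other boundary circle is contractible iff the word is trivial.

After a barycentric subdivision, $\gamma$ has at least six vertices and is a full subcomplex, i.e.\ it contains all simplices spanned by its vertices.
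Two nonadjacent vertices $v_0,v_1$ split it into arcs $\gamma_1,\gamma_2$ from $v_0$ to $v_1$, which are full as well.
Let $F=\{f,g\}$.
With predicate symbols $s,r$ and $p_v,r_v$ for each vertex $v$, let $\Phi$ be the conjunction of
\begin{enumerate}
\item[(i)] $\latch(p_v,r_v)$ for each vertex $v$;
\item[(ii)] $\lnot\bigwedge_{v\in V}p_v$ for each nonempty set $V$ of vertices that is not a simplex;
\item[(iii)] $\dia h\bigvee_vp_v$ for each $h\in F$;
\item[(iv)] $s\to\dia{h\with s}r\land\dia{h\with s}\lnot r$ for each $h\in F$;
\item[(v)] $s\to[f]\lnot p_{v_1}\land[g]\lnot p_{v_0}\land[f][g]\big(\bigwedge_{v\notin\gamma_1}\lnot p_v\big)\land[g][f]\big(\bigwedge_{v\notin\gamma_2}\lnot p_v\big)$.
\end{enumerate}
It suffices to show that $s\land[\Pi]\Phi$ has a satisfiable concrete instance iff $\gamma$ is contractible.

\emph{From an instance to a contraction.}
Let $s\land[\Pi]\Phi$ hold at a state, for analytic fields and arbitrary predicates.
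Let $N$ be its orbit, $R$ its reachable set, and $O$ the interior of $R$ in $N$.
The set $O$ is forward invariant, since flows are diffeomorphisms.
By (iv), the states of $R$ that satisfy $s$ meet the hypothesis of Lemma~\ref{lem:interior}(2).
So $s$ holds at some $o\in O$.

Let $P_v$ be the set of states in $O$ that satisfy $p_v$.
It is forward invariant by (i).
For $x\in P_v$ and $h\in F$, a short arc of $h$ that ends in $x$ lies in $O$.
By (i), this arc is in $p_v$ before its last moment, so a shorter such arc lies in $P_v$.
By Lemma~\ref{lem:interior}(3), $P_v$ is open.
Take a partition of unity $(\rho_v)$ on $U=\bigcup_vP_v$ that is subordinate to this cover.
By (ii), $\kappa(x)=\sum_v\rho_v(x)v$ defines a continuous map $\kappa:U\to|K|$.

For $h\in F$, the open sets $\{x\in O:xh^\tau\in U\}$ increase with $\tau$ and cover $O$ by (iii). Hence
\begin{equation}\label{eq:compact}
\text{for every compact }C\subseteq O,\quad Ch^\tau\subseteq U\text{ for all large }\tau
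\end{equation}
Choose $L_0$ with $of^{L_0},og^{L_0}\in U$.
By \eqref{eq:compact}, there is $L\ge L_0$ with $of^\sigma g^L,og^\sigma f^L\in U$ for all $\sigma\in[0,L_0]$, and then by invariance for all $\sigma\ge0$.
Let $(\sigma,\tau)$ move along straight lines from $(L,0)$ via $(L,L)$ to $(0,L)$.
Then $of^\sigma g^\tau$ and $og^\tau f^\sigma$ describe two paths in $U$ from $of^L$ to $og^L$, which form a closed curve $c$.
By (v) and fullness, $\kappa$ maps them into $\gamma_1$ and $\gamma_2$, respectively, with $\kappa(of^L)=v_0$ and $\kappa(og^L)=v_1$.
Arcs are simply connected, so $\kappa\circ c$ is homotopic to $\gamma$.

Scaling $(\sigma,\tau)$ down to $(0,0)$ contracts $c$ in $O$.
By \eqref{eq:compact}, some $g^{L'}$ carries this entire contraction into $U$.
The flow of $g$ also gives a homotopy in $U$ from $c$ to $cg^{L'}$.
So $c$ is contractible in $U$, and $\gamma$ is contractible in $|K|$.

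\emph{From a contraction to an instance.}
On $\R^3$, with initial state $(w,y,z)=(1,0,0)$, use
\[f:\ w'=-w,\ y'=0,\ z'=0\qquad\qquad g:\ w'=-w,\ y'=w,\ z'=2w^2\]
Associate with a state with $w>0$ the rectangle $S=[y,y+w]\times[z,z+w^2]$, which is $[0,1]^2$ initially.
Along $f$, it shrinks to its fixed lower left corner.
Along $g$, it shrinks to its fixed upper right corner.

The arcs $C_1=\{(c,c^2):0\le c\le1\}$ and $C_2=\{(1-c,1-c^2):0\le c\le1\}$ bound a convex disk.
Since $\gamma$ is contractible, there is a continuous map $H$ from this disk to $|K|$ with $H(C_i)=\gamma_i$, $H(0,0)=v_0$, and $H(1,1)=v_1$.
Extend it to $\R^2$ by a retraction.
By compactness, $[0,1]^2$ is covered by sets $W_v$, each a finite union of bounded open rational rectangles, such that $H$ maps the closure of $W_v$ into the open star of $v$.
There is, thus, a rational $0<\eta<1$ such that $W_v$ is farther than $\eta$ from $C_i$ if $v\notin\gamma_i$, $W_{v_1}$ is farther than $\eta$ from $(0,0)$, and $W_{v_0}$ is farther than $\eta$ from $(1,1)$.

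Let $p_v$ be $w>0\land S\subseteq W_v$.
This is an open, forward invariant set that is definable in real arithmetic.
Let $r_v$ be $\osc$ of the distance to its complement.
Let $s$ be $w>1-\eta/3$, and let $r$ be $\osc(w-1+\eta/3)$.
Then (i) and (iv) hold in all reachable states.
So does (ii), since open stars intersect only if their vertices span a simplex.
So does (iii), since $S$ shrinks to a point of $[0,1]^2$ along either flow.

For (v), consider a reachable state $(w,y,z)$ that satisfies $s$.
Since $S\subseteq[0,1]^2$, its lower left corner is within $\eta$ of $(0,0)$ and its upper right corner is within $\eta$ of $(1,1)$.
This proves the first two conjuncts.
If $f$ reduces $w$ to $c$, then $S$ contains $(y+c,z+c^2)$ during any subsequent evolution of $g$, and this point is within $\eta$ of $C_1$.
If $g$ reduces $w$ to $c$, then $S$ contains $(y+w-c,z+w^2-c^2)$ during any subsequent evolution of $f$, and this point is within $\eta$ of $C_2$.
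So $s\land[\Pi]\Phi$ holds at $(1,0,0)$.
\end{proof}

The first half of the proof covers all analytic fields and all predicates, while the second needs only two fixed polynomial fields on $\R^3$.
The theorem, therefore, holds for every class of interpretations between these two.

\subsection{Valid Axioms}

Smooth fields escape Lemma~\ref{lem:interior}, because $\rk$ can drop along their trajectories.
But it can drop only finitely often, and passing from the brink of one irreversible decision to the brink of an incompatible one forces a drop.
Call $x$ a \emph{threshold} of $p$ if there is an $f\in F$ with $xf^\tau\in p$ for all $\tau>0$.

\begin{lemma}[Rank lemma]\label{lem:rank}
Let the fields be smooth, and let $p,q$ be disjoint and forward invariant on the set reachable from $x$.
If $x$ is a threshold of $p$, and a threshold $z$ of $q$ is reachable from $x$, then $\rk(z)<\rk(x)$.
\end{lemma}
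\begin{proof}
Suppose $\rk(z)=\rk(x)=k$.
Let $f$ and $g$ witness the two thresholds, and write $z=xu$ for a fixed composition $u$ of forward flows.
Choose a word $w$ whose word map at $z$ has rank $k$ at positive durations.
Freeze all but $k$ durations, so that the differential in the remaining ones $\tau\in\R^k$ is injective at their value $\tau_0$. Put
\[H(\sigma,\rho,\tau)=xf^\sigma u\,g^\rho\,w(\tau)\]
Near $(0,0,\tau_0)$, the matrix $\partial_\tau H$ has a smooth left inverse $Q$.
For $\sigma,\rho\ge0$, the rank of $H$ is at most $\rk(x)=k$, so $\partial_\sigma H$ is in the image of $\partial_\tau H$.
Let $\tau(\sigma)$ solve $d\tau/d\sigma=-(Q\,\partial_\sigma H)(\sigma,0,\tau)$ with $\tau(0)=\tau_0$.
Then $H(\sigma,0,\tau(\sigma))$ is constant for small $\sigma\ge0$.
It is in $p$ for $\sigma>0$, so $H(0,0,\tau_0)\in p$.
The same argument with $\rho$ gives $H(0,0,\tau_0)\in q$, a contradiction.
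\end{proof}

Abbreviate $\latch(p,r)\land\latch(q,r)\land\lnot(p\land q)$ by $\Lambda$, and call a state \emph{undecided} if it satisfies $\lnot p\land\lnot q$.
Under $[\Pi]\Lambda$, every execution of $\Pi$ from $\lnot p$ to $p$ has a last state outside $p$.
That state is a threshold of $p$.
It is undecided, because $q$ is forward invariant and disjoint from $p$.
The same holds with $p$ and $q$ exchanged.

\begin{theorem}[Schemata are not axioms]\label{thm:differ}
For $F=\{f,g\}$, the following is a sound schema but not a valid axiom:
\[[\Pi]\Lambda\land\lnot p\land\dia gp\to\dia{g\with\lnot p}[\Pi]\lnot q\]
\end{theorem}
\begin{proof}
Assume the premise for analytic fields, and let $x$ be the last state outside $p$ along $g$.
If $q$ were reachable from $x$, so would be a threshold of $q$.
Lemma~\ref{lem:rank} would then contradict Lemma~\ref{lem:interior}(1).
So $x$ witnesses the conclusion.

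For a smooth counterexample, let $b_1,b_2\geq0$ be smooth and positive exactly on $(0,1)$ and $(1,2)$, respectively.
On $\R^3$ with coordinates $(z,u_1,u_2)$, let $f=(1,0,0)$ and $g=(0,b_1(z),b_2(z))$, and start at $(\frac12,0,0)$.
Let $p$ be $u_1>0$, let $q$ be $u_1=0\land u_2>0$, and let $r$ be $\osc(u_1+u_2)$.
Reachable states with $u_2>0$ have $z>1$, so $q$ is forward invariant on them.
Trajectories enter $p$ or $q$ only along $g$ from $u_1=u_2=0$, so the premise holds.
But $g\with\lnot p$ cannot leave the initial state, from which $q$ is reachable.
\end{proof}

The law that remains true for smooth fields says that an irreversible choice cannot stay open in both directions for as long as it has not been made:
\[
\mathrm{B}_F\equiv[\Pi]\Big(\Lambda\land\big(p\lor q\lor(\dia\Pi p\land\dia\Pi q)\big)\Big)\to p\lor q
\]

\begin{theorem}[No finite basis for axioms]\label{thm:basis}
Each $\mathrm B_F$ is a valid axiom.
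If $|F|=k+1\ge4$, then $\mathrm B_F$ is not derivable within propositional \dL{} by MP, G, and US from all valid axioms with at most $k$ vector field symbols.
So no finite set of valid axioms generates all of them by these rules.
\end{theorem}
\begin{proof}
Suppose the premise of $\mathrm B_F$ holds at an undecided state.
Choose a reachable undecided $y$ with minimal $\rk(y)$.
An undecided threshold $x$ of $p$ is reachable from $y$, and an undecided threshold $z$ of $q$ is reachable from $x$.
By Lemma~\ref{lem:rank}, $\rk(z)<\rk(x)\le\rk(y)$, a contradiction.

For the second claim, define semiflows $f_0,\dots,f_{k-1},g$ on $X=(\R/k\mathbb Z)\times\R$ with coordinates $(z,u)$.
Semiflow $f_j$ fixes $u$ and moves $z$ with a smooth speed that is positive on the arc $(j,j+2)$ and zero elsewhere.
Regard $b_1,b_2$ from the previous proof as functions on the circle.
Semiflow $g$ fixes $z$.
In time $\tau$, it adds $\tau b_1(z)$ to $u$ if $u\ge0$, and subtracts $\tau b_2(z)$ from $u$ if $u\le0$.
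Let $p$ be $u>0$, let $q$ be $u<0$, and let $r$ be $\osc(|u|)$.
The $f_j$ together can move $z$ around the circle, so $\mathrm B_F$ is false wherever $u=0$.

Say that a formula \emph{holds in $X$} if it is true in all states, for all interpretations of predicates and program constants and all assignments of these $k+1$ semiflows to its vector field symbols.
MP, G, and US preserve this property.
It remains to show that every valid axiom with at most $k$ vector field symbols has it.

An assignment to such an axiom omits one semiflow.
It suffices to find smooth fields on some $\R^n$, a forward invariant $Y\subseteq\R^n$, and a surjection $\pi:Y\to X$ that commutes with the remaining semiflows.
After pulling back predicates and program constants along $\pi$, an induction on formulas and programs shows that $y\in Y$ and $\pi(y)$ satisfy the same formulas.

If $g$ is omitted, take the covering map $\R^2\to X$.
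If $f_j$ is omitted, the remaining semiflows do not move $z$ at $j+1$.
Lift $z$ to the invariant interval $J=[j+1,j+1+k)$, and lift all functions of $z$ periodically to $\R$.
The interval $J$ contains one lift $J_1$ of $(0,1)$ and one lift $J_2$ of $(1,2)$.
Assume $J_1$ precedes $J_2$, since the other case is symmetric under $u\mapsto-u$.
On $\R^4$ with coordinates $(z,c,u_1,u_2)$, let the $f_i$ move only $z$, and let $g=(0,0,c\,b_1(z),b_2(z))$.
Let $Y$ consist of the states with $z\in J$ and $u_1,u_2\ge0$ such that
\begin{itemize}
\item $c=1$, and $u_2=0$ unless $z$ lies beyond $J_1$; or
\item $c=0$, $u_1=0$, and $u_2>0$.
\end{itemize}
This set is forward invariant, since $z$ never decreases.
Let $\pi$ give $(z,u_1)$ if $u_1>0$, and $(z,-u_2)$ otherwise.
It is surjective and commutes with the $f_i$.
It also commutes with $g$.
For $z\in J_1$, either $c=1$ and $u=u_1\ge0$ grows at rate $b_1(z)$, or $c=0$ and $u<0$ is fixed.
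For $z\in J_2$, either $u=u_1>0$ is fixed, or $u=-u_2\le0$ falls at rate $b_2(z)$.
Elsewhere, $g$ moves nothing.
\end{proof}

\section{Conclusions}

For propositional \dL{} with bounded switching, the approach of uniform substitution loses nothing.
A finite list of axioms generates every sound schema, and soundness of a proposed law is decidable.
Once a loop can switch freely between two differential equations, the finite dimension of the state space becomes visible even without arithmetic.
The sound schemata are then not recursively enumerable and differ from the valid axioms.
With arbitrarily many differential equations, the valid axioms have no finite basis within the fragment either.
Theorem~\ref{thm:nonre} depends on analyticity, and it remains open whether the valid axioms, whose vector fields are only smooth, are decidable or recursively enumerable.

\begin{thebibliography}{99}\small
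\bibitem{AP26} N.~Abou El Wafa and A.~Platzer. Complete robust hybrid systems reachability. arXiv:2602.22853, 2026.
\bibitem{BHP82} M.~Ben-Ari, J.~Y. Halpern, and A.~Pnueli. Deterministic propositional dynamic logic: Finite models, complexity, and completeness. \emph{J. Comput. Syst. Sci.}, 25, 1982.
\bibitem{B95} M.~S. Branicky. Universal computation and other capabilities of hybrid and continuous dynamical systems. \emph{Theor. Comput. Sci.}, 138, 1995.
\bibitem{B82} J.~P. Burgess. Axioms for tense logic I: ``Since'' and ``until''. \emph{Notre Dame J. Formal Logic}, 23, 1982.
\bibitem{BG85} J.~P. Burgess and Y.~Gurevich. The decision problem for linear temporal logic. \emph{Notre Dame J. Formal Logic}, 26, 1985.
\bibitem{DN00} J.~M. Davoren and A.~Nerode. Logics for hybrid systems. \emph{Proc. IEEE}, 88, 2000.
\bibitem{FL79} M.~J. Fischer and R.~E. Ladner. Propositional dynamic logic of regular programs. \emph{J. Comput. Syst. Sci.}, 18, 1979.
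\bibitem{GK99} E.~Gafni and E.~Koutsoupias. Three-processor tasks are undecidable. \emph{SIAM J. Comput.}, 28, 1999.
\bibitem{HR97} M.~Herlihy and S.~Rajsbaum. The decidability of distributed decision tasks. In \emph{STOC}, 1997.
\bibitem{KKWZ06} B.~Konev, R.~Kontchakov, F.~Wolter, and M.~Zakharyaschev. On dynamic topological and metric logics. \emph{Studia Logica}, 84, 2006.
\bibitem{KP81} D.~Kozen and R.~Parikh. An elementary proof of the completeness of PDL. \emph{Theor. Comput. Sci.}, 14, 1981.
\bibitem{K74} A.~J. Krener. A generalization of Chow's theorem and the bang-bang theorem to nonlinear control problems. \emph{SIAM J. Control}, 12, 1974.
\bibitem{L12} L.~Lamport. Buridan's principle. \emph{Found. Phys.}, 42, 2012.
\bibitem{M35} W.~Magnus. Beziehungen zwischen Gruppen und Idealen in einem speziellen Ring. \emph{Math. Ann.}, 111, 1935.
\bibitem{PP26} P.~Panja and A.~Platzer. Complete semialgebraic invariance axiomatization: Topological properties. arXiv:2612.13161, 2026.
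\bibitem{P08} A.~Platzer. Differential dynamic logic for hybrid systems. \emph{J. Autom. Reasoning}, 41, 2008.
\bibitem{P15} A.~Platzer. A uniform substitution calculus for differential dynamic logic. In \emph{CADE}, 2015. Long version arXiv:1503.01981.
\bibitem{P17} A.~Platzer. A complete uniform substitution calculus for differential dynamic logic. \emph{J. Autom. Reasoning}, 59, 2017.
\bibitem{PQ24} A.~Platzer and L.~Qian. Axiomatization of compact initial value problems: Open properties. arXiv:2410.13836, 2024.
\bibitem{PT20} A.~Platzer and Y.~K. Tan. Differential equation invariance axiomatization. \emph{J. ACM}, 67, 2020.
\bibitem{R92} M.~Reynolds. An axiomatization for until and since over the reals without the IRR rule. \emph{Studia Logica}, 51, 1992.
\bibitem{RZ01} M.~Reynolds and M.~Zakharyaschev. On the products of linear modal logics. \emph{J. Log. Comput.}, 11, 2001.
\bibitem{R95} J.~J. Rotman. \emph{An Introduction to the Theory of Groups}. Springer, 4th edition, 1995.
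\bibitem{S73} H.~J. Sussmann. Orbits of families of vector fields and integrability of distributions. \emph{Trans. Amer. Math. Soc.}, 180, 1973.
\bibitem{TP21} Y.~K. Tan and A.~Platzer. An axiomatic approach to existence and liveness for differential equations. \emph{Formal Aspects Comput.}, 33, 2021.
\end{thebibliography}

\end{document}
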